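# Topological Data Analysis at Constant Clique Density: Linear Time and Hidden Möbius Bands

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms for topological data analysis (TDA) read the Betti numbers of a clique complex from the kernel of its Laplacian. The algorithm of Ubaru et al. has a stated running time linear in the number $n$ of data points when the precision, the clique density and the spectral gap are constants. We ask what the holes of such dense complexes look like, and whether the Laplacian sees all of them. We show that, apart from $o(n^{k+1})$ exceptions, the $k$-dimensional holes are *bands*, connected components of an explicit graph on the $k$-simplices. Untwisted bands count over every field, while twisted (Möbius) bands count only in characteristic 2. We then prove three results: (a) at constant precision and density, Betti number estimation over any field takes $\Theta(n)$ classical and $\Theta(\sqrt n)$ quantum queries, with no spectral gap assumption; (b) there are complexes of constant density whose Laplacian has no kernel but whose normalized mod-2 Betti number is $\Omega(1/\log\log n)$; and (c) this discrepancy can be a positive constant if and only if some graphs have polynomially many edge-disjoint induced matchings of linear size.

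## 1 Introduction

Lloyd, Garnerone and Zanardi [1] showed how a quantum computer can estimate the ratio of the $k$th Betti number of a clique complex to its number of $k$-simplices. The cost depends on the precision $\epsilon$, the fraction $\zeta_k$ of possible $k$-simplices that are present, and the spectral gap $\delta$ of the scaled Laplacian. Ubaru, Akhalwaya, Squillante, Clarkson and Horesh [2] gave a shallow version with stated running time

$$O\!\left(n\,\epsilon^{-2}\,\zeta_k^{-2\log(1/(\delta\epsilon))}\log(1/(\delta\epsilon))\right).$$

The exponent of $\zeta_k$ singles out the regime in which $\epsilon$ and $\zeta_k$ do not depend on $n$. There, the estimate is informative only if a positive fraction of all $(k+1)$-sets of points give independent holes.

This raises a structural question. *What kind of hole can be so abundant, and is every abundant kind visible to the Laplacian?* The second part matters because the Laplacian computes homology over $\mathbb R$, whereas classical TDA is usually carried out over $\mathbb F_2$.

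**Betti number estimation:** Apers et al. [3] gave a classical estimator over $\mathbb R$ whose cost depends on the spectral gap. Elek [4] needs no gap, but assumes bounded degree. For dense graphs, Szabó and Apers [5] showed that having a nearly maximal Betti number is a testable property. They also observed that estimating $\beta_0$ requires $\Omega(n)$ queries.

**Torsion:** Wesołowski [6] hides homology from the Laplacian by joining with a projective plane. This yields $O(n^{k-1})$ hidden classes in dimension $k$. The work closest to ours is that of Jin, Xiao, Li and Lei [7] on the torsion subgroup $T$ of $H_1$ of a clique complex. They use triangle removal to reduce most relations to identifications up to sign, and prove $\ln|2T|=o(n^2)$. They construct examples with $\ln|T|\ge n^2e^{-O(\sqrt{\log n})}$, and ask whether the 2-rank of $T$ is always $o(n^2)$.

**Our Contributions:** We first extend the reduction of [7] to every dimension, in a form that can be evaluated locally (Theorem 1). This determines the classical and quantum query complexity at constant precision and density, over every field and without a gap (Theorem 2).

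We then show that characteristic 2 permits a new kind of construction. A reversible program that exchanges two registers can be glued into Möbius bands, which gives $\Omega(n^{k+1}/\log\log n)$ independent classes of order two (Theorem 3). For $k=1$, this raises the lower bound on $\ln|T|$ from $n^2e^{-O(\sqrt{\log n})}$ to $\Omega(n^2/\log\log n)$.

Finally, we prove that removing the factor $\log\log n$ is equivalent to a well-known question about induced matchings (Theorem 4). We do not decide that question here.

**Outline:** Section 2 gives definitions and the results we quote. Section 3 describes bands, the construction and the algorithm. Section 4 states the theorems and discusses quantum advantage. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Topological Data Analysis

Let $G$ be a graph on $n$ vertices. Its clique complex $\Gamma$ has a $k$-simplex for each $(k+1)$-clique. Every such complex is a Vietoris–Rips complex: assign distance 1 to edges and 2 to non-edges.

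Throughout, $k\ge1$. Let $S_k$ be the set of $k$-simplices, let $N_k=\binom n{k+1}$, and let $\zeta_k=|S_k|/N_k$. We write $C_k$ for the integer chain group, $\partial_k$ for the boundary map, and $\beta_k(\mathbb F)=\dim H_k(\Gamma;\mathbb F)$. The Laplacian $\Delta_k=\partial_k^\dagger\partial_k+\partial_{k+1}\partial_{k+1}^\dagger$ has nullity $\beta_k(\mathbb R)$.

**Betti number estimation (BNE):** Given query access to the adjacency matrix of $G$ and the promise $\zeta_k\ge\zeta$, return $\chi_k$ such that, with probability at least $1-\eta$,

$$\left|\chi_k-\frac{\beta_k(\mathbb F)}{|S_k|}\right|\le\epsilon .$$

Over every field, $\beta_k\le(\frac n{k+1}-1)^{k+1}$ for $n\ge k+1$ [8, Theorem 10]. Since $N_k\ge(n-k-1)^{k+1}/(k+1)!$, the arithmetic–geometric mean inequality gives

$$\beta_k(\mathbb F)/N_k\le k!/(k+1)^k\le2^{-k}.\tag{1}$$

Thus only bounded $k$ matters when $\epsilon$ and $\zeta$ are constants.

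### 2.2 Triangles and Induced Matchings

Let $r(n)n^2$ be the largest number of triangles in an $n$-vertex graph in which no edge lies in two triangles. Ruzsa and Szemerédi [9] proved that $r(n)\to0$.

A matching is *induced* if the graph has no other edge between the vertices it covers. Fischer et al. [10] constructed $n$-vertex graphs with $n^{\Omega(1/\log\log n)}$ edge-disjoint induced matchings of size $\Omega(n)$. Whether $n^{\Omega(1)}$ such matchings are possible is listed as an open problem in [11, Section 6.2].

## 3 Counting Bands

### 3.1 Thin Simplices and Bands

Fix an integer $D\ge3$. A *coface* of $\sigma\in S_k$ is a $(k+1)$-simplex containing it, and $\sigma$ is a *facet* of that simplex. The number $\deg\sigma$ of cofaces equals the number of common neighbors of the vertices of $\sigma$. Call $\sigma$ *thin* if $\deg\sigma\le D$, and *thick* otherwise.

Two thin simplices are *adjacent* if they share a coface. A connected component of this adjacency graph is a *band* if every coface of every member has exactly two thin facets.

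Adjacent simplices have the form $\rho\cup\{b\}$ and $\rho\cup\{c\}$. We say that the orientation $[b,\rho]$ *matches* $[c,\rho]$, and likewise for their negatives. A band is *untwisted* if its members can be oriented so that all adjacent pairs match, and *twisted* otherwise. For example, a maximal $k$-simplex is an untwisted band with one member.

A band is *counted over $\mathbb F$* if it is untwisted or $\mathbb F$ has characteristic 2.

### 3.2 Twisting by Register Exchange

Take $k=1$ and regard the endpoints of an edge as two registers. Passing to an adjacent edge changes one register under the control of the other. A twist arises when a sequence of such steps exchanges the registers.

Each step must use an induced matching, or unwanted triangles appear. A graph with $t$ edge-disjoint induced matchings lets one register add a symbol of $\mathbb Z_t$ to the other. Three additions exchange one pair of symbols, and repeating this with a cyclic shift exchanges the rest. Appendix A gives the construction.

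Attaching permutations to the edges of induced matchings is an idea from streaming lower bounds [12]. Our additions borrow and then restore memory that holds other data, as in catalytic computation [13].

### 3.3 Stochastic Band Counting

We count bands with the component estimator of Chazelle, Rubinfeld and Trevisan [14]. The threshold $n_0$ below is defined in Appendix B.2.

> **Algorithm 1: Band counting**
>
> **Input:** Adjacency oracle, $k,\epsilon,\zeta,\eta$, and the characteristic of $\mathbb F$.
> **Output:** Estimate $\chi_k$.
>
> 1. Set $\xi=\epsilon\zeta$. If $2^{-k}\le\xi$, return 0. If $n<n_0(\xi)$, compute the answer by Gaussian elimination.
> 2. Let $D\ge3$ be the least integer with $(k+2)(\ln D)/D\le\xi/4$.
> 3. Repeat $\lceil8\epsilon^{-2}\ln(2/\eta)\rceil$ times:
>    - Draw a uniform $\sigma\in S_k$ by rejection sampling. If it is thick, record 0 and end this repetition.
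>    - Explore its component. If more than $D$ members appear, or some coface does not have exactly two thin facets, record 0 and end this repetition.
>    - Otherwise the component is a band $B$. Record $1/|B|$ if $B$ is counted over $\mathbb F$, and 0 if not.
> 4. Return the mean of the recorded values.

## 4 Theoretical Analyses

### 4.1 Error Analysis

**Theorem 1.** *Let $k\ge1$, $D\ge3$ and*

$$g=(k+2)\left[\frac{\ln D}{D}N_k+41D^{3/2}r(n)\,n^2\binom n{k-1}\right]+\binom nk .$$

*For every $n$-vertex clique complex $\Gamma$ and every field $\mathbb F$, the number of bands counted over $\mathbb F$ differs from $\beta_k(\mathbb F)$ by at most $g$.*

*More generally, for any subcomplex $\Gamma'$, the rank of $H_k(\Gamma';\mathbb F)\to H_k(\Gamma;\mathbb F)$ differs by at most $g$ from the number of counted bands of $\Gamma$ with a member in $\Gamma'$.*

Letting $D$ grow slowly makes $g=o(n^{k+1})$ for fixed $k$. Hence all fields of characteristic other than 2 give the same Betti number up to $o(n^{k+1})$. For $k=1$, this consequence also follows from [7].

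### 4.2 Complexity Analysis

**Theorem 2.** *The following hold over every field.*

1. *Algorithm 1 solves BNE. For $n\ge n_0(\epsilon\zeta)$, its expected number of queries and arithmetic operations is at most*
$$n\,\epsilon^{-4}\zeta^{-2}\log(2/\eta)\,\mathrm{polylog}(2/(\epsilon\zeta)).$$
2. *For such $n$ and $\eta=1/3$, a quantum algorithm solves BNE with $\sqrt n\,\mathrm{poly}(1/(\epsilon\zeta))$ queries.*
3. *Fix $k\ge1$, $\epsilon\le1/4$, $\eta=1/3$ and $\zeta\le\frac12k!/(k+1)^k$. Then BNE requires $\Omega(n)$ classical and $\Omega(\sqrt n)$ quantum queries.*

**Remark 1 (Scope).** The threshold $n_0$ depends on how fast $r(n)$ tends to zero. Fox's bound [15] gives only a tower of height $O(\log(2/(\epsilon\zeta)))$. The theorem is therefore asymptotic, and it does not cover inverse-polynomial $\epsilon\zeta$.

### 4.3 Quantum Advantage

At constant precision and density, the quantum query advantage is exactly quadratic.

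*Table 1: BNE with constant $\epsilon$ and $\zeta$.*

| Method | Model | Field | Gap needed | Cost |
|---|---|---|---|---|
| Gaussian elimination | classical | any | no | $n^{O(k)}$ |
| Apers et al. [3] | classical | $\mathbb R$ | yes | $n^{O(1/\sqrt\delta)}$ |
| Ubaru et al. [2] | quantum | $\mathbb R$ | yes | $n\,\delta^{-O(1)}$, as stated |
| Algorithm 1 | classical | any | no | $\Theta(n)$ |
| Algorithm 1 with Grover search | quantum | any | no | $\Theta(\sqrt n)$ queries |

**Laplacian spectral gap:** A constant gap leaves only the simplest bands. Let $\lambda$ be the least nonzero eigenvalue of $\Delta_k$, and let $\Pi$ project onto the image of $\partial_{k+1}$. If $\sigma$ has a coface $\tau$, then

$$\deg\sigma=\langle\sigma|\partial_{k+1}\partial_{k+1}^\dagger|\sigma\rangle\ge\lambda\langle\sigma|\Pi|\sigma\rangle\ge\lambda\frac{|\langle\sigma|\partial\tau\rangle|^2}{\|\partial\tau\|^2}=\frac\lambda{k+2}.$$

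Averaging the diagonal of $\partial_k\partial_k^\dagger$ gives $\|\Delta_k\|\ge\zeta_k(n-k)$. So if $\Delta_k$, scaled to have spectrum in $[0,1]$, has a constant gap, then every nonmaximal $k$-simplex has $\Omega(n)$ cofaces. By Theorem 1, $\beta_k$ is then the number of maximal $(k+1)$-cliques, up to $o(n^{k+1})$. Sampling simplices and candidate common neighbors estimates this with $O(1)$ classical queries.

### 4.4 Holes the Laplacian Misses

**Theorem 3.** *For every $k\ge1$ there is $c_k>0$ such that, for all large $n$, some $n$-vertex clique complex has $\zeta_k\ge c_k$ and*

$$H_k(\Gamma;\mathbb Z)\cong(\mathbb Z/2)^w,\qquad w\ge\frac{c_k\,n^{k+1}}{\log\log n}.$$

*In particular, $\ker\Delta_k=0$, while $\beta_k(\mathbb F_2)/|S_k|=\Omega(1/\log\log n)$.*

Thus, even at constant density, BNE over $\mathbb R$ cannot replace BNE over $\mathbb F_2$ at precision $o(1/\log\log n)$. The next theorem identifies exactly what decides the matter at constant precision.

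**Theorem 4.** *For each fixed $k\ge1$, the following are equivalent.*

- *(a) For some $\epsilon>0$, arbitrarily large clique complexes satisfy $\beta_k(\mathbb F_2)-\beta_k(\mathbb R)\ge\epsilon n^{k+1}$.*
- *(b) For some $c>0$, arbitrarily large clique complexes have $H_k(\Gamma;\mathbb Z)\cong(\mathbb Z/2)^w$ with $w\ge cn^{k+1}$.*
- *(c) For some $\alpha,\gamma\in(0,1]$, arbitrarily large $n$-vertex graphs have at least $n^\gamma$ edge-disjoint induced matchings with at least $\alpha n$ edges each.*

*Quantitatively, (a) gives (c) with $\gamma=\epsilon/11$, and (c) gives (b) with $c=\Omega_k(\alpha^2\gamma/\log^2(2/\gamma))$.*

For $k=1$, the difference in (a) is the 2-rank of the torsion subgroup. The question of Jin et al. [7] therefore has a positive answer exactly when (c) fails.

## 5 Conclusion

At constant density, almost all holes of a clique complex are bands. A classical algorithm counts them in linear time, and quantum queries save exactly a square root. The Laplacian detects the untwisted bands and misses the twisted ones. The missed homology can be an $\Omega(1/\log\log n)$ fraction of the simplices, and whether it can be a constant fraction is a question about induced matchings alone.

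## Appendix A: Construction Details

### A.1 Gluing a Reversible Program

A *move* from a set $V$ to a set $V'$, controlled by a set $Y$, is a bipartite graph on $V\sqcup V'$ with an induced matching $M_y$ for each $y\in Y$. These matchings may overlap. Under control $y$, the move sends $x\in V$ to its partner in $M_y$, if it has one. Any fixed bijection is a move.

Take disjoint sets $V_i$, $i\in\mathbb Z_{29}$. For each $i$, take a move $E_i$ from $V_i$ to $V_{i+2}$ controlled by $V_{i+1}$. It defines a partial injection

$$\phi_i:V_i\times V_{i+1}\to V_{i+1}\times V_{i+2},\qquad(x,y)\mapsto(y,z),$$

where $z$ is the partner of $x$ under control $y$. Put $\Phi=\phi_{28}\circ\dots\circ\phi_0$.

**Lemma 1.** *Suppose $R_0\subseteq V_0\times V_1$ is a union of $w$ cycles of $\Phi$, each of odd length. Then some graph with $\sum_i|V_i|+30$ vertices and at least $|R_0|$ edges has a clique complex with $H_1(\Gamma;\mathbb Z)\cong(\mathbb Z/2)^w$.*

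*Proof.* Put $R_{i+1}=\phi_i(R_i)$, so that $R_{29}=R_0$. On $\bigcup_iV_i$, take as edges the pairs in every $R_i$, called *rungs*, and the edges of every $E_i$. For each $i$, add a vertex $a_i$ joined to $V_i\cup V_{i+2}\cup\{a_{i+2}\}$. Add one more vertex $a$ joined to every $a_i$.

Let $\Lambda$ be the subcomplex of cliques that contain no rung. The edges $aa_i$, together with $xa_i$ for $x\in V_i$, form a spanning tree of $\Lambda$. Its remaining edges are killed in $\pi_1(\Lambda)$, in order, as follows:

- the edge $a_ia_{i+2}$ by the triangle $aa_ia_{i+2}$;
- the edge $xa_{i-2}$, for $x\in V_i$, by the triangle $xa_{i-2}a_i$;
- an edge $xz$ of $E_i$ by the triangle $xza_i$.

So $\Lambda$ is simply connected and contains every vertex. Hence $H_1(\Gamma)=H_1(\Gamma,\Lambda)$ is generated by the rungs, with one relation for each triangle containing a rung.

No added vertex is adjacent to both ends of a rung. Edges between the sets $V_i$ change the index by $\pm1$ or $\pm2$. A triangle containing a rung therefore consists of $(x,y)\in R_i$, $(y,z)\in R_{i+1}$ and $xz\in E_i$, for some $i$.

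In such a triangle, both $x$ and $z$ are covered by the matching $M_y$ of $E_i$. This matching is induced, so $(y,z)=\phi_i(x,y)$. Conversely, each rung and its image span a triangle.

Orient the rungs from $V_i$ to $V_{i+1}$. The relations are then exactly $e+\phi_i(e)=0$ for $e\in R_i$. A cycle of $\Phi$ of length $s$ gives $29s$ rungs in cyclic order, each the negative of the next. Since $29s$ is odd, they contribute one summand $\mathbb Z/2$. ∎

### A.2 Exchanging the Registers

A *$(t,K,\kappa)$-selector* on a set $\Omega$, where $K\ge1$, consists of:

- a bipartite graph on $U\sqcup U'$, with $|U|,|U'|\le K|\Omega|$, whose edges are partitioned into induced matchings $M_j$, $j\in\mathbb Z_t$;
- a map $\pi:U\to\Omega$ that is injective on each set $U_j$ of vertices of $U$ covered by $M_j$.

We require $\Pr[\omega\notin\pi(U_j)]\le\kappa$ for uniform $(j,\omega)\in\mathbb Z_t\times\Omega$.

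**Lemma 2.** *Let $L\ge3$ be odd, and suppose $\Omega=\mathbb Z_t^{L-1}$ has a $(t,K,\frac1{6L})$-selector. Then some graph with at most $29Kt^L+30$ vertices and at least $t^{2L}/2$ edges has $H_1(\Gamma;\mathbb Z)\cong(\mathbb Z/2)^w$ with $w\ge t^{2L}/(2L)$.*

*Proof.* **Addition.** Four moves controlled by $j$ add $j$ to the first coordinate of $(s,\omega)\in\mathbb Z_t\times\Omega$, provided $\omega\in\pi(U_j)$:

$$(s,\omega)\mapsto(s,u)\mapsto(s+j,u')\mapsto(s+j,u)\mapsto(s+j,\omega),$$

where $uu'\in M_j$ and $\pi(u)=\omega$.

The first and last moves use the graph with edges $(s,\pi(u))\sim(s,u)$. Control $j$ selects the edges with $u\in U_j$. They form a matching by injectivity, and it is induced because each $(s,u)$ has degree one.

The second move has edges $(s,u)\sim(s+i,u')$ for $uu'\in M_i$. The third has edges $(s,u')\sim(s,u)$ for $uu'\in M_i$. In both, control $j$ selects the edges with $i=j$. Any edge between covered vertices projects to an edge between vertices covered by $M_j$, so it has $i=j$. These matchings are therefore induced as well.

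**The program.** On registers $x,y\in\mathbb Z_t^L$, perform

$$y_0\leftarrow y_0+x_0,\qquad x_0\leftarrow x_0-y_0,\qquad y_0\leftarrow y_0+x_0 .$$

Each addition uses the other $L-1$ coordinates of its target register as $\omega$. Next negate $x_0$ and shift $x$ cyclically by one position, in a single move. Then shift $y$ in the same way. These 14 moves exchange $x_0$ with $y_0$ and shift both registers.

Pair each move with an identity move on the other register, and append an identity move on $x$. This gives moves $0,\dots,28$ that act alternately on $x$ and $y$. Let $V_0,V_1$ be the initial state sets of $x,y$, and let $V_{i+2}$ be the output set of move $i$. The sets $V_{29},V_{30}$ are copies of $\mathbb Z_t^L$, which we identify with $V_0,V_1$. Every $V_i$ has size at most $Kt^L$.

**The cycles.** Where defined, $\Phi$ runs the program and then lists the registers in the opposite order. It is thus the restriction of the following permutation $\Psi$ of $\mathbb Z_t^L\times\mathbb Z_t^L$. The symbol at position $i$ moves to position $i+1$ modulo $L$, and it changes register unless $i=0$.

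After $L$ applications, each symbol has returned to its position and changed register $L-1$ times, an even number. So $\Psi^L$ is the identity, and every cycle of $\Psi$ has odd length at most $L$.

Run the ideal program from a uniform pair. The input to each addition is uniform, so its implementation fails with probability at most $1/(6L)$. By a union bound over $3L$ additions, at least half of all pairs have their whole $\Psi$-cycle in the domain of $\Phi$. Apply Lemma 1 to these cycles. ∎

### A.3 An Explicit Selector

The following is a modular version of the construction of Fischer et al. [10].

**Lemma 3.** *If $t\ge2$ and $d>16\ln t$ is even, then $\mathbb Z_{2d}^d$ has a $(t,4,0)$-selector.*

*Proof.* Choose $v_j\in\{\pm1\}^d$, $j\in\mathbb Z_t$, with $|\langle v_i,v_j\rangle|\le d/2$ for $i\ne j$. By Hoeffding's inequality, a random choice fails with probability at most $t^2e^{-d/8}<1$.

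Split $\mathbb Z_{2d}$ into four intervals of length $d/2$, and let $c_j(x)$ be the index of the interval containing $\langle v_j,x\rangle$. Let $U,U'$ be copies of $\mathbb Z_{2d}^d\times\{1,2,3,4\}$, let $\pi(x,c)=x$, and put

$$M_j=\{(x,c_j(x))\sim(x+v_j,c_j(x)):x\in\mathbb Z_{2d}^d\}.$$

Then $\pi$ maps $U_j$ bijectively onto $\mathbb Z_{2d}^d$.

Suppose an edge of $M_i$, with $i\ne j$, joins two vertices covered by $M_j$. Then $x+v_i=x'+v_j$ for some $x,x'$ with $c_j(x)=c_j(x')$. It follows that

$$\langle v_j,x-x'\rangle\equiv d-\langle v_i,v_j\rangle\pmod{2d}.$$

The left side has a representative in $(-d/2,d/2)$, while the right side lies in $[d/2,3d/2]$. This is impossible, so the matchings are induced and edge-disjoint. ∎

## Appendix B: Proofs of the Theorems

### B.1 Proof of Theorem 1

Let $A=C_k/\partial C_{k+1}$, and let $A_0$ be the subgroup generated by the simplices that lie in no band. We find a small set $P\subseteq S_k$ whose span in $A$ contains $A_0$.

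**Thick simplices.** Mark each vertex independently with probability $p=(\ln D)/D$. Let $P_1$ consist of the $k$-simplices with a marked vertex and the thick simplices with no marked common neighbor. Then

$$\mathbb E|P_1|\le\big((k+1)p+e^{-pD}\big)N_k\le(k+2)\frac{\ln D}DN_k .$$

Fix a marking for which $|P_1|$ satisfies this bound. A thick $\sigma\notin P_1$ has a coface $\sigma\cup\{v\}$ with $v$ marked. All other facets of this coface lie in $P_1$. So every thick simplex is in the span of $P_1$.

**Branching simplices.** Call a $(k+1)$-simplex *branching* if it has at least three thin facets. For each set $\rho$ of $k-1$ vertices, let $L_\rho$ be the graph whose edges are the pairs $xy$ for which $\rho\cup\{x,y\}$ is a thin $k$-simplex. Every branching simplex is the union of some $\rho$ and a triangle of $L_\rho$.

Because $\Gamma$ is a clique complex, every triangle $xyz$ of $L_\rho$ gives a coface of $\rho\cup\{x,y\}$. Each edge of $L_\rho$ therefore lies in at most $D$ triangles.

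Keep each edge of $L_\rho$ independently with probability $q=1/(3\sqrt D)$. A given triangle survives, and shares no edge with another surviving triangle, with probability at least $q^3(1-3Dq^2)=\frac23q^3$. In the union of all such triangles, no edge lies in two triangles. Taking expectations, $L_\rho$ has at most

$$\tfrac32q^{-3}r(n)n^2\le41D^{3/2}r(n)n^2$$

triangles. Let $P$ be $P_1$ together with all facets of branching simplices. Then $|P|\le g-\binom nk$.

**Components that are not bands.** Such a component has a member that is either a facet of a branching simplex or the only thin facet of some coface. In both cases, that member lies in the span of $P$.

Membership in the span passes to adjacent thin simplices. Indeed, their common coface is either branching or has only thick facets besides these two. So the whole component lies in the span of $P$, and hence so does $A_0$.

**The quotient.** The group $A/A_0$ is generated by the members of bands. Its only nontrivial relations come from their cofaces, and these read

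$$0=\partial[b,c,\rho]=[c,\rho]-[b,\rho].$$

An untwisted band thus contributes a summand $\mathbb Z$, and a twisted band contributes $\mathbb Z/2$. So $(A/A_0)\otimes\mathbb F$ has one basis vector for each counted band.

Let $W\subseteq A\otimes\mathbb F$ be spanned by the $k$-simplices of $\Gamma'$. The dimension of its image in $(A/A_0)\otimes\mathbb F$ is the number of counted bands with a member in $\Gamma'$. This number lies between $\dim W-|P|$ and $\dim W$.

The rank of $H_k(\Gamma';\mathbb F)\to H_k(\Gamma;\mathbb F)$ is the dimension of the image in $W$ of the $k$-cycles of $\Gamma'$. Cycles have codimension at most $\binom nk$ among chains, so this rank lies between $\dim W-\binom nk$ and $\dim W$. The two quantities differ by at most $g$. Taking $\Gamma'=\Gamma$ gives the first assertion. ∎

### B.2 Proof of Theorem 2

**Correctness.** If $2^{-k}\le\xi$, the answer 0 is correct by (1). Only finitely many $k$ remain. Since $r(n)\to0$, there is $n_0(\xi)$ such that $g\le\xi N_k/2\le\epsilon|S_k|/2$ for all these $k$ and all $n\ge n_0(\xi)$.

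The expectation of a recorded value is the number of counted bands with at most $D$ members, divided by $|S_k|$. At most $|S_k|/D\le\epsilon|S_k|/4$ bands are larger. By Theorem 1, the bias is at most $3\epsilon/4$. By Hoeffding's inequality, the sampling error exceeds $\epsilon/4$ with probability at most $\eta$.

**Cost.** Drawing a simplex takes $O(k^2/\zeta)$ queries in expectation. An exploration examines $O(kD^2)$ simplices. For each, it lists up to $D+1$ common neighbors using $O(kn)$ queries. Twisting is checked by orienting the band along a spanning tree. Since $k<\log_2(1/\xi)$ and $D\le\xi^{-1}\mathrm{polylog}(2/\xi)$, part 1 follows.

For part 2, find the common neighbors one at a time by Grover search, with $O(k\sqrt n)$ queries per search [16]. There are $\mathrm{poly}(1/\xi)$ searches in total. Repeating each $O(\log(2/\xi))$ times makes their combined failure probability at most $1/6$. Run the algorithm with sampling failure probability $1/6$.

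**Lower bounds.** Take a complete $(k+1)$-partite graph with parts of size $m=\lfloor n/(k+1)\rfloor$, and add isolated vertices to reach $n$. Given $z\in\{0,1\}^m$, also join distinct vertices $i,j$ of the first part whenever $z_i\vee z_j=1$. For large $n$, all these graphs satisfy $\zeta_k\ge\zeta$.

If $z=0$, the main component is a join of $k+1$ discrete sets, and $\beta_k/|S_k|=(1-1/m)^{k+1}\to1$. If $z\ne0$, it is a cone, and $\beta_k=0$. An adjacency query can be simulated with $O(1)$ queries to $z$. So BNE computes the OR of $m$ bits, which requires $\Omega(m)$ classical and $\Omega(\sqrt m)$ quantum queries [17]. ∎

### B.3 Proof of Theorem 3

First let $k=1$. Let $L$ be the least odd integer exceeding $20\ln\ln n$, and put $t=\lfloor(n/150)^{1/L}\rfloor$. Then $t/L\to\infty$, so $t^L=(1-o(1))n/150$. Let $d$ be the least even integer exceeding $16\ln t$. For large $n$,

$$d\ln(2d)\le(16+o(1))\ln t\,\ln\ln n\le(L-2)\ln t .$$

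Disjoint copies of $\mathbb Z_{2d}^d$ can therefore fill all but a $1/t$ fraction of the set $\mathbb Z_t^{L-1}$. The disjoint union of their selectors from Lemma 3 is a $(t,4,\frac1{6L})$-selector.

Lemma 2 now gives a graph with at most $116t^L+30\le n$ vertices and $\Omega(n^2)$ edges. Its first homology group is $(\mathbb Z/2)^w$ with $w=\Omega(n^2/\log\log n)$. Add isolated vertices to reach $n$.

For general $k$, apply this construction on $m=\lfloor n/k\rfloor$ vertices, and join the result with $k-1$ independent sets of size $m$. Joining with $m$ points replaces $\widetilde H_i$ by $m-1$ copies of it in dimension $i+1$. Hence $H_k\cong(\mathbb Z/2)^{w(m-1)^{k-1}}$. Each original edge extends to $m^{k-1}$ different $k$-simplices, so the density is bounded below. Add isolated vertices again. ∎

### B.4 Proof of Theorem 4

**(b) implies (a).** This follows from the universal coefficient theorem.

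**(c) implies (b).** Take an $m$-vertex graph with $t\ge m^\gamma$ matchings as in (c), and delete all other edges. In its bipartite double cover, the matchings remain induced, and each covers at least $2\alpha m$ vertices on each side.

Let $L$ be the least odd integer with $L\ge1+1/\gamma$, and let $\Omega=\mathbb Z_t^{L-1}$. Then $|\Omega|\ge m$. Take $\lfloor|\Omega|/m\rfloor$ disjoint copies of the double cover, merge corresponding matchings, and pad each side to size $|\Omega|$. Each of the $t$ matchings now covers at least an $\alpha$ fraction of each side.

Take $K=\lceil\alpha^{-1}\ln(6L)\rceil$ disjoint copies of this graph, again merging corresponding matchings. On the left side of each copy, let $\pi$ be an independent random bijection onto $\Omega$. For every $j$ and $\omega$,

$$\Pr[\omega\notin\pi(U_j)]\le(1-\alpha)^K\le\frac1{6L}.$$

Fix a choice of $\pi$ for which this bound holds on average over $(j,\omega)$. Delete edges until $\pi$ is injective on every $U_j$, without changing $\pi(U_j)$. The result is a selector.

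By Lemma 2, we obtain arbitrarily large graphs on $n=30Kt^L$ vertices with $w\ge n^2/(1800K^2L)$. The joins of Appendix B.3 give the claim for every $k$.

**(a) implies (c).** Choose a constant $D$ such that $g\le\epsilon n^{k+1}/8$ for large $n$. Applying Theorem 1 over $\mathbb F_2$ and over $\mathbb R$ shows that there are at least $\frac34\epsilon n^{k+1}$ twisted bands. Put $\ell=\lceil4/\epsilon\rceil$ and $\theta=1/(2\ell)$. Since $\epsilon\le1$, we have $\theta\ge\epsilon/10$. Bands are disjoint, so at least $\frac12\epsilon n^{k+1}$ twisted bands have at most $\ell$ members.

For each set $\rho$ of $k$ vertices, let $G_\rho$ be the subgraph of $G$ induced on

$$\{b:\rho\cup\{b\}\text{ is a thin }k\text{-simplex}\}.$$

It has maximum degree at most $D$. Its edges correspond to the adjacent pairs of thin simplices with intersection $\rho$.

Call an edge of $G$ *heavy* if it lies in more than $n^{k-\theta}$ of the graphs $G_\rho$, and *light* otherwise. The degrees of a vertex in all the $G_\rho$ sum to at most $Dn^k$, so the vertex meets at most $Dn^\theta$ heavy edges. It can therefore reach at most $\ell D^\ell\sqrt n$ other vertices by heavy walks of length at most $\ell$. Consequently, only $O(n^{k+1/2})$ of the $k$-simplices contain two distinct vertices joined by such a walk.

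Now take a twisted band with at most $\ell$ members. Orient it along a spanning tree. Some adjacent pair is mismatched, which gives a cycle of length at most $\ell$ that reverses orientation.

Place labeled tokens on the vertices of a simplex of this cycle. At each step from $\rho\cup\{b\}$ to $\rho\cup\{c\}$, slide the token at $b$ to $c$. The order of the tokens tracks the matching orientation, so they return permuted by an odd permutation. Some token has therefore walked between two distinct vertices of the starting simplex.

For all but $O(n^{k+1/2})$ bands, this walk must use a light edge. Distinct bands give distinct adjacent pairs. So for large $n$, there are at least $\frac14\epsilon n^{k+1}$ pairs $(\rho,e)$ in which $e$ is a light edge of $G_\rho$.

Each $G_\rho$ has at most $Dn/2$ edges. It follows that the family $\mathcal R$ of sets $\rho$ for which $G_\rho$ has at least $\epsilon n/8$ light edges satisfies

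$$|\mathcal R|\ge\frac{\epsilon n^k}{4D}.$$

For $\rho\in\mathcal R$, choose light edges greedily to form an induced matching $M_\rho$ of $G_\rho$. Each choice excludes at most $2D^2$ edges, so $|M_\rho|\ge2\alpha n$ with $\alpha=\epsilon/(32D^2)$. Since $G_\rho$ is an induced subgraph, $M_\rho$ and all its subsets are induced in $G$.

Take a maximal family of edge-disjoint matchings, each with at least $\alpha n$ edges and each contained in some $M_\rho$. Suppose it has $t$ members. They use at most $tn$ edges, all light. By maximality, every $M_\rho$ with $\rho\in\mathcal R$ contains at least $\alpha n$ used edges. Double counting gives

$$|\mathcal R|\,\alpha n\le tn\cdot n^{k-\theta}.$$

Hence $t\ge\alpha\epsilon n^\theta/(4D)\ge n^{\epsilon/11}$ for large $n$. ∎

## References

[1] S. Lloyd, S. Garnerone, P. Zanardi. Quantum algorithms for topological and geometric analysis of data. *Nature Communications* 7, 2016.

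[2] S. Ubaru, I. Y. Akhalwaya, M. S. Squillante, K. L. Clarkson, L. Horesh. Quantum topological data analysis with linear depth and exponential speedup. arXiv:2108.02811.

[3] S. Apers, S. Gribling, S. Sen, D. Szabó. A (simple) classical algorithm for estimating Betti numbers. *Quantum* 7, 1202, 2023.

[4] G. Elek. Betti numbers are testable. arXiv:0907.5302.

[5] D. Szabó, S. Apers. Holey graphs: very large Betti numbers are testable. arXiv:2401.06109.

[6] A. Wesołowski. Torsion detection in clique complexes is conditionally QMA₁-hard. arXiv:2609.14110.

[7] J. Jin, Z. Xiao, X. Li, J. Lei. Torsion in flag complexes and the size of Moore spaces. arXiv:2612.38458.

[8] L. Beers, M. B. Botnan. Extremal Betti numbers and persistence in flag complexes. arXiv:2502.21294.

[9] I. Z. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 939–945, 1978.

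[10] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

[11] D. Conlon, J. Fox. Graph removal lemmas. arXiv:1211.3487.

[12] S. Assadi, J. Sundaresan. Hidden permutations to the rescue: multi-pass streaming lower bounds for approximate matchings. *FOCS*, 2023.

[13] H. Buhrman, R. Cleve, M. Koucký, B. Loff, F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.

[14] B. Chazelle, R. Rubinfeld, L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. *SIAM J. Comput.* 34, 2005.

[15] J. Fox. A new proof of the graph removal lemma. *Ann. of Math.* 174, 561–579, 2011.

[16] M. Boyer, G. Brassard, P. Høyer, A. Tapp. Tight bounds on quantum searching. *Fortschr. Phys.* 46, 1998.

[17] C. H. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1997.
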